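\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs,algorithm,algorithmic,parskip,hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\FG}{\mathcal{F}_G}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\Large Projection Is Harder than Linear Minimization\\ on Some Sets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Frank-Wolfe algorithm is motivated by the belief that linear minimization is cheaper than projection. For the sets used in practice, this belief rests on a comparison of known algorithms. We prove it for the flow polytope of a directed acyclic graph with $n$ edges, where linear minimization takes $\bigO(n)$ operations, or $\bigO(\ln^2n)$ parallel steps. Unless the strong exponential time hypothesis fails, deciding whether one given entry of the projection of the origin is zero takes time $n^{2-o(1)}$, and computing $n^\beta$ digits of the distance takes time $n^{1+\beta-o(1)}$ for every $\beta\in\left]0,1\right]$. A scaling algorithm attains both exponents. Unconditionally, a real-number algorithm with up to $2^{\sqrt n}$ processors needs $\Omega(\sqrt n)$ parallel steps to project. A conditional quadratic gap is also obtained on the nuclear norm-ball when errors are relative.
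\end{abstract}

\section{Introduction}

Let $\mathcal{C}\subset\mathbb{R}^n$ be compact and convex. First-order methods that minimize a smooth function over $\mathcal{C}$ usually stay feasible by solving, at each iteration and for some $y\in\mathbb{R}^n$, one of the subproblems
\begin{align}
\min_{x\in\mathcal{C}}\,\langle x,y\rangle
\quad\text{or}\quad
\min_{x\in\mathcal{C}}\|x-y\|.\label{tasks}
\end{align}
The Frank-Wolfe algorithm \cite{fw56} uses the first, and it is chosen on the grounds that this is the cheaper one. The flow polytope and the nuclear norm-ball are the standard examples \cite{hazan12}. Combettes and Pokutta \cite{cp21} made the argument quantitative by tabulating the complexities of both tasks on the usual sets. Every entry of their table is an upper bound, however, so any of its gaps might be closed by a better projection method.

The known comparisons leave this possibility open. One projection gives an arbitrarily accurate linear minimization \cite{woodstock25,hu26}, which does not imply a gap. Oracle lower bounds \cite{jaggi13,grimmer26} apply only to methods that access $\mathcal{C}$ through linear minimizations. Linear programming reduces to projection onto a simplex \cite{deloera20}, but the vertices of that simplex have arbitrary coordinates, which encode the program. We are not aware of an earlier separation of the two tasks on the flow polytope.

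\paragraph{Contributions.} We determine the exponent of projection onto the flow polytope under the strong exponential time hypothesis. It is $2$, against $1$ for linear minimization, even if a single bit of the answer is requested, and each digit of the distance costs about as much as a whole linear minimization (Theorems~\ref{th:seq} and~\ref{th:alg}). In the real-number model of \cite{cp21}, we prove an unconditional exponential gap in parallel time (Theorem~\ref{th:par}). These lower bounds come from one construction: projection onto a flow polytope evaluates a piecewise linear circuit \emph{exactly}, with a constant number of edges per gate (Theorem~\ref{th:sim}). A shorter argument treats the nuclear norm-ball (Theorem~\ref{th:nuc}).

\begin{remark}
The gaps on the flow polytope concern exact or very accurate projections. This is unavoidable in sequential time, since Theorem~\ref{th:alg} leaves no polynomial gap when $n^{o(1)}$ digits suffice. Our sequential bounds count word operations. The sequential complexity with unit-cost real arithmetic remains open.
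\end{remark}

\section{Preliminaries}

\subsection{Notation and definitions}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\proj(\cdot,\mathcal{C})$ and $\dist(\cdot,\mathcal{C})$ for the associated projection and distance. An \emph{$\epsilon$-approximate projection} of $y$ is a point $x\in\mathcal{C}$ with $\|x-y\|\leq\dist(y,\mathcal{C})+\epsilon$. The positive part $x_+$ is taken entrywise, $\llbracket i,j\rrbracket=\{i,\ldots,j\}$, and $\tO$ hides polylogarithmic factors.

\emph{Time} is measured on a word RAM with words of logarithmic length. Unless stated otherwise, the entries of $y$ are fixed-point numbers with $\bigO(\ln n)$ binary digits.

A \emph{parallel real-number algorithm with $p$ processors} proceeds in steps. In one step it performs up to $p$ operations $+,-,\times,/$ on inputs, real constants, and results of earlier steps. It sees the signs of all inputs and results. The choice of the next operations and of the outputs may depend arbitrarily on these signs and on $\mathcal{C}$.

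In both models, algorithms may be randomized and err with probability at most $1/3$.

\subsection{The flow polytope}

By a \emph{graph} $G$ we mean a directed acyclic graph with $m$ vertices, $n$ edges, one source $\mathsf{s}$, and one sink $\mathsf{t}$. Its flow polytope $\FG\subset\mathbb{R}^n$ is the set of nonnegative flows of value $1$ from $\mathsf{s}$ to $\mathsf{t}$. Linear minimization over $\FG$ is a shortest path problem. It takes time $\bigO(n)$, or $\bigO(\ln^2n)$ parallel steps with $\bigO(n^3)$ processors by repeated $(\min,+)$ squaring. If all paths have bounded length, as in our hard instances, then $\bigO(\ln n)$ steps and $\bigO(n)$ operations in total suffice.

For projection, \cite{cp21} lists $\tO(m^3n+n^2)$ arithmetic operations, using the algorithm of V\'egh \cite{vegh16}. Polylogarithmically many digits can now be computed in almost linear time \cite{chen22}.

For a potential $\pi\in\mathbb{R}^m$, define $D\pi\in\mathbb{R}^n$ by $(D\pi)_e=\pi(u)-\pi(v)$ for each edge $e=(u,v)$. We use the usual optimality condition.

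\begin{lemma}
\label{lem:kkt}
If $f=(y+D\pi)_+$ is a flow of value $R>0$, then $f/R=\proj(y/R,\FG)$.
\end{lemma}

\begin{proof}
The vector $g=f-y-D\pi$ is nonnegative and $\langle g,f\rangle=0$. Every $f'\in R\FG$ satisfies $\langle D\pi,f'-f\rangle=0$, so $\langle f-y,f'-f\rangle=\langle g,f'\rangle\geq0$.
\end{proof}

\subsection{The closed-path problem}

The \emph{strong exponential time hypothesis} \cite{ip01} states that for every $\eta>0$ there is a $k$ such that $k$-SAT on $v$ variables cannot be solved in time $\bigO(2^{(1-\eta)v})$. The \emph{$k$-cycle hypothesis} \cite{ancona19,lincoln18} states that for every $\eta>0$ there is a $k$ such that a directed $k$-cycle among $M$ edges cannot be detected in time $\bigO(M^{2-\eta})$. We write (H) for the assumption that \emph{at least one} of them holds.

An instance of the \emph{closed-path problem} is a digraph $H$ whose $M$ vertices are split into layers $V_0,\ldots,V_\ell$, where $\ell$ is even and $4\leq\ell\leq(\log_2M)^3$. Each edge goes from a layer to the next, and all in-degrees and out-degrees are at most $2$. The outer layers are $V_0=\{a_0,\ldots,a_{N-1}\}$ and $V_\ell=\{b_0,\ldots,b_{N-1}\}$, with $N\geq2$. Let $\chi_{ij}$ be the number of paths from $a_i$ to $b_j$. The task is to decide whether $\sum_i\chi_{ii}>0$.

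\begin{lemma}
\label{lem:closed}
Under {\rm(H)}, the closed-path problem cannot be solved in time $\bigO(M^{2-\eta})$ for any $\eta>0$.
\end{lemma}

This lemma puts the two hypotheses in a common form, and we do not count it among our contributions. It is proved in Appendix~\ref{apx}.

\section{Gaps between projection and linear minimization}

Table~\ref{tab} collects the results, which are established in the rest of this section.

\begin{table}[h]
\caption{Complexities of the two problems in~\eqref{tasks}. Here $\beta\in\left]0,1\right]$ and $\nu$ is the number of nonzero entries of the input matrix. The lower bounds on time assume (H). The lower bound on parallel steps is unconditional and allows $2^{\sqrt n}$ processors.}
\label{tab}
\centering\small
\begin{tabular}{lllll}
\toprule
\textbf{Set}&\textbf{Measure}&\textbf{Linear min.}&\textbf{Projection}&\textbf{Reference}\\
\midrule
Flow polytope&parallel steps, exact&$\bigO(\ln^2n)$&$\Omega(\sqrt n)$&Section~\ref{sec:par}\\
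Flow polytope&time, exact&$\bigO(n)$&$n^{2\pm o(1)}$&Sections~\ref{sec:seq}--\ref{sec:alg}\\
Flow polytope&time, $n^\beta$ digits of the value&$\bigO(n)$&$n^{1+\beta\pm o(1)}$&Sections~\ref{sec:seq}--\ref{sec:alg}\\
Nuclear norm-ball&time, value within a factor $2$&$\tO(\nu)$&$\geq\nu^{2-o(1)}$&Section~\ref{sec:nuc}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The simulation of circuits}
\label{sec:sim}

Lemma~\ref{lem:kkt} describes an electrical network in which every edge is a unit resistor in series with a diode \cite{dennis59}. We first show that such networks minimize a fairly general energy. Signs are handled by doubling the variables, as in \cite{gremban96}, and the nonlinear terms are bridge rectifiers.

Let $S\in\mathbb{Z}^{q\times q}$ be symmetric, $c\in\mathbb{Z}^q$, $\mu$ a positive integer, and $\mathcal{P}$ a set of disjoint ordered pairs of distinct indices. Set $\Delta_i=\sum_{k\neq i}|S_{ik}|$ and, for $b,z\in\mathbb{R}^q$,
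\begin{align}
\Phi_b(z)=\frac12\langle z,Sz\rangle-\langle c+b,z\rangle+\frac\mu2\sum_{(i,j)\in\mathcal{P}}\left((z_i-z_j)_+^2+(-z_i-z_j)_+^2\right).\label{phi}
\end{align}

\begin{lemma}
\label{lem:net}
Suppose that $S_{ii}>2\Delta_i+2|c_i|$ for all $i$. There are a simple graph $G$ with $n=\Theta(\tr S+\mu|\mathcal{P}|)$ edges, whose paths have at most $14$ edges, and a linear map $L\colon\mathbb{R}^q\to\mathbb{R}^n$ of norm at most $9$, with the following property. Let $\|b\|_\infty\leq1/6$, let $z$ satisfy $\nabla\Phi_b(z)=0$ and $\|z\|_\infty\leq1/2$, and set
\begin{align}
R=\sum_{i=1}^q(8S_{ii}-10\Delta_i)-4\langle c,z\rangle.\label{R}
\end{align}
Then $3\tr S\leq R\leq9\tr S$, and $x^*=\proj(Lb/R,\FG)$ satisfies:
\begin{enumerate}
\item[(i)] for each $(i,j)\in\mathcal{P}$, $x^*_e=(z_i-z_j)_+/R$ on an edge $e$ that depends only on $(i,j)$;
\item[(ii)] if $b=0$, then $\|x^*\|^2=6/R$.
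\end{enumerate}
\end{lemma}

\begin{proof}
The bounds on $R$ follow from $|z_i|\leq1/2$ and the assumption on $S_{ii}$. We first allow parallel edges. For each index $i$ and sign $\sigma\in\{+,-\}$, the graph has an upper vertex $u_i^\sigma$ and a lower vertex $l_i^\sigma$. Consider the potential
\begin{align*}
\pi(\mathsf{s})=3,\qquad\pi(u_i^\sigma)=2+\sigma z_i,\qquad\pi(l_i^\sigma)=1+\sigma z_i,\qquad\pi(\mathsf{t})=0.
\end{align*}
The edges, which do not depend on $z$ or $b$, are as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Edge&Range&Multiplicity&$D\pi$\\
\midrule
$\mathsf{s}\to u_i^\sigma$&&$2S_{ii}-\Delta_i+\sigma c_i$&$1-\sigma z_i$\\
$u_i^\sigma\to\mathsf{t}$&&$S_{ii}-2\Delta_i-\sigma c_i$&$2+\sigma z_i$\\
$\mathsf{s}\to l_i^\sigma$&&$S_{ii}-2\Delta_i+\sigma c_i$&$2-\sigma z_i$\\
$l_i^\sigma\to\mathsf{t}$&&$2S_{ii}-\Delta_i-\sigma c_i$&$1+\sigma z_i$\\
$u_i^\sigma\to l_k^{\sigma'}$&$k\neq i$, $\sigma'=-\sigma\sign S_{ik}\neq0$&$3|S_{ik}|$&$1+\sigma z_i-\sigma'z_k$\\
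$u_i^\sigma\to u_j^+$, $l_i^\sigma\to l_j^+$&$(i,j)\in\mathcal{P}$&$3\mu$&$\sigma z_i-z_j$\\
$u_j^-\to u_i^\sigma$, $l_j^-\to l_i^\sigma$&$(i,j)\in\mathcal{P}$&$3\mu$&$-\sigma z_i-z_j$\\
\bottomrule
\end{tabular}
\end{center}
The multiplicities are positive, so $\mathsf{s}$ and $\mathsf{t}$ are the only source and sink. A walk uses at most two edges among the upper vertices and two among the lower ones. Hence the graph is acyclic and its paths have at most $7$ edges.

Let $Lb$ equal $3\sigma b_i$ on one of the edges $\mathsf{s}\to u_i^\sigma$ and on one of the edges $\mathsf{s}\to l_i^\sigma$, for all $i$ and $\sigma$, and $0$ elsewhere. Let $f=(Lb+D\pi)_+$. On the first five types of edges, $Lb+D\pi\geq0$. Their contribution to the net outflow of $f$ at $u_i^\sigma$ is therefore
\begin{align*}
&-(2S_{ii}-\Delta_i+\sigma c_i)(1-\sigma z_i)-3\sigma b_i+(S_{ii}-2\Delta_i-\sigma c_i)(2+\sigma z_i)\\
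&\qquad+3\Delta_i(1+\sigma z_i)+3\sigma\sum_{k\neq i}S_{ik}z_k\;=\;3\sigma(Sz-c-b)_i.
\end{align*}
By symmetry of $S$, their contribution at $l_i^\sigma$ is
\begin{align*}
&-(S_{ii}-2\Delta_i+\sigma c_i)(2-\sigma z_i)-3\sigma b_i+(2S_{ii}-\Delta_i-\sigma c_i)(1+\sigma z_i)\\
&\qquad-3\Delta_i(1-\sigma z_i)+3\sigma\sum_{k\neq i}S_{ik}z_k\;=\;3\sigma(Sz-c-b)_i.
\end{align*}
For $(i,j)\in\mathcal{P}$, put $\alpha=(z_i-z_j)_+$ and $\alpha'=(-z_i-z_j)_+$. The last two types of edges contribute $3\sigma\mu(\alpha-\alpha')$ at $u_i^\sigma$ and $l_i^\sigma$, and $-3\sigma\mu(\alpha+\alpha')$ at $u_j^\sigma$ and $l_j^\sigma$. Thus, for every $i$, the total net outflow at $u_i^\sigma$ and at $l_i^\sigma$ is $3\sigma\partial_i\Phi_b(z)=0$, and $f$ is a flow.

Summing $f$ over the edges leaving $\mathsf{s}$, the terms odd in $\sigma$ cancel and we obtain the value~\eqref{R}. By Lemma~\ref{lem:kkt}, the projection of $Lb/R$ is $f/R$. An edge $u_i^+\to u_j^+$ gives (i). If $b=0$, then $\|f\|^2=\langle f,D\pi\rangle=3R$.

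Finally, subdivide every edge once and copy its entry of $Lb$ to both halves. The graph becomes simple and $\|Lb\|=3\sqrt8\|b\|$. The squared objective doubles, so the optimal flow is unchanged and its squared norm becomes $6/R$ when $b=0$.
\end{proof}

From now on, $K=16$ and $\delta=K^{-2}=2^{-8}$. A \emph{damped circuit} is a sequence of gates $\gamma_1,\ldots,\gamma_s$ of three kinds. A \emph{constant gate} has value $\delta$. The \emph{input gate}, if there is one, has value $\theta\in[-\delta^3,\delta^3]$. Any other gate has value
\begin{align}
\gamma_j=\delta\left(\varphi(\gamma_i)+\varphi'(\gamma_k)\right),\qquad i,k<j,\label{gate}
\end{align}
where $\varphi$ and $\varphi'$ are among the maps $\gamma\mapsto\pm\gamma$, $\pm|\gamma|$, $\pm|\gamma|/2$, and one or both terms may be absent. Each gate is used in at most two terms. By induction, $|\gamma_j|\leq\delta$ for all $j$.

The obstacle to simulating a circuit is that influence in a passive network runs both ways: a gate disturbs the gates that feed it. Making this disturbance small is not enough, because Section~\ref{sec:seq} needs almost $s$ correct digits from $\bigO(s)$ edges. We cancel it exactly, by giving each gate an energy whose minimum value does not depend on its operands.

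\begin{theorem}
\label{th:sim}
Given a damped circuit with $s$ gates, one can construct in time $\bigO(s)$ a simple graph $G$ with $\Theta(s)$ edges, whose paths have at most $14$ edges, an integer $R=\Theta(s)$, a vector $u$ with $\|u\|\leq\delta^{-3}$, and edges $e_1,\ldots,e_s$, such that for all $\theta\in[-\delta^3,\delta^3]$ and $j\in\llbracket1,s\rrbracket$,
\begin{align*}
\proj(\theta u,\FG)_{e_j}=\frac{(\gamma_j)_+}{2R}.
\end{align*}
If there is no input gate, then $u=0$.
\end{theorem}

\begin{proof}
Introduce two variables $v_j,w_j$ per gate. Let $\lambda_j=1$ for a constant gate and $\lambda_j=K^2\theta$ for the input gate. For a gate~\eqref{gate}, let $\lambda_j$ be the linear form obtained from $\varphi(\gamma_i)+\varphi'(\gamma_k)$ by writing $2w_h$ for $|\gamma_h|$ and $v_h$ for $\gamma_h$. Its coefficients are integers. Consider
\begin{align}
\sum_{j=1}^s\frac12(K^2v_j-\lambda_j)^2+K^3\sum_{j=1}^s\left[(v_j-w_j)_+^2+(-v_j-w_j)_+^2+w_j^2-\frac{v_j^2}2\right].\label{energy}
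\end{align}
Each bracket is at least $(|v_j|-w_j)_+^2+w_j^2-v_j^2/2$. This equals $2(w_j-|v_j|/2)^2$ if $w_j\leq|v_j|$, and it is positive otherwise. The bracket vanishes when $w_j=|v_j|/2$. Hence the differentiable function~\eqref{energy} is nonnegative and vanishes at the point $z$ given by $v_j=\gamma_j$ and $w_j=|\gamma_j|/2$. This point is therefore stationary, and $\|z\|_\infty\leq\delta$.

Up to an additive constant, \eqref{energy} has the form~\eqref{phi}, with $\mu=2K^3$ and the pairs $(v_j,w_j)$. The vector $c$ equals $K^2$ at the variables $v_j$ of the constant gates, and $b$ equals $K^4\theta$ at that of the input gate. Their other entries are $0$, so $\|b\|\leq\delta$.

The diagonal entries of $S$ are $\bigO(1)$ and at least $\min\{K^4-K^3,2K^3\}=32K^2$. The absolute values of the coefficients of one form $\lambda_j$ sum to at most $4$. So do those of one variable over all forms. Thus $\Delta_i\leq4K^2+4(K^2+4)\leq9K^2$, and Lemma~\ref{lem:net} applies.

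Since $\langle c,z\rangle$ is the number of constant gates, $R$ is an integer independent of $\theta$. Hence $Lb/R=\theta u$ for a fixed vector $u$, and $\|\theta u\|\leq9\delta/R\leq1$. We conclude by Lemma~\ref{lem:net}(i), as $(\gamma_j-|\gamma_j|/2)_+=(\gamma_j)_+/2$.
\end{proof}

Both applications iterate the tent map, a familiar source of oscillation in neural networks \cite{telgarsky16}. Given two gates $\xi_0,\zeta_0$ with $|\xi_0|\leq\zeta_0\neq0$, to \emph{fold $k$ times} is to append the gates
\begin{align*}
\xi_{i+1}=\delta\left(|\xi_i|-|\zeta_i|/2\right),\qquad\zeta_{i+1}=\delta|\zeta_i|/2,\qquad i\in\llbracket0,k-1\rrbracket.
\end{align*}
The ratios $\rho_i=\xi_i/\zeta_i$ satisfy $\rho_{i+1}=2|\rho_i|-1$. The even, $1$-periodic function $\Lambda=1-4\dist(\cdot,\mathbb{Z})$ satisfies $2|\Lambda(\tau)|-1=\Lambda(2\tau)$ and $\rho_0=\Lambda((1-\rho_0)/4)$. Therefore, for $k\geq2$,
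\begin{align}
\zeta_k=(\delta/2)^k\zeta_0\quad\text{and}\quad\xi_k=\zeta_k\,\Lambda(2^{k-2}\xi_0/\zeta_0).\label{fold}
\end{align}

\subsection{The parallel complexity}
\label{sec:par}

We count sign changes along a line of inputs, following the method of Mulmuley \cite{mulmuley99} for capacitated flows. Exponentially many breakpoints were already known for parametric quadratic flows with edge-dependent curvatures \cite{klimm22}. Here there are no capacities and the objective is the Euclidean distance.

\begin{theorem}
\label{th:par}
Let $p\geq2$ and $\epsilon\in\left[0,1\right[$, and suppose that $B=\min\{n,\log_2(1/\epsilon)\}$ is large enough. There is a graph $G$ with at most $n$ edges, whose paths have at most $14$ edges, such that every parallel real-number algorithm with $p$ processors that computes $\epsilon$-approximate projections onto $\FG$ takes
\begin{align*}
\Omega\left(\min\left\{\sqrt B,\frac{B}{\ln p}\right\}\right)
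\end{align*}
steps. In particular, exact projection with $p\leq2^{\sqrt n}$ takes $\Omega(\sqrt n)$ steps.
\end{theorem}

\begin{proof}
Let $\xi_0=\theta$ be the input gate, obtain $\zeta_0=\delta^3$ from a chain of three gates, and fold $k$ times. Apply Theorem~\ref{th:sim}, and let $e$ be the edge associated with $\xi_k$. For $j\in\llbracket1,2^{k-1}\rrbracket$, let $\theta_j=\delta^3j2^{1-k}$, $y=\theta_ju$, and $x^*=\proj(y,\FG)$. By~\eqref{fold}, $\xi_k=(-1)^j\zeta_k$. Thus $x^*_e=0$ if $j$ is odd, and $x^*_e=\zeta_k/(2R)=2^{-\bigO(k)}$ if $j$ is even.

We have $\dist(y,\FG)\leq\sqrt{14}+1$, so an $\epsilon$-approximate projection $x$ satisfies
\begin{align*}
\|x-x^*\|^2\leq\|x-y\|^2-\|x^*-y\|^2\leq11\epsilon.
\end{align*}
Take $k=\lfloor c_0B\rfloor$ for a small absolute constant $c_0>0$. Then $G$ has at most $n$ edges and $|x_e-x^*_e|<\zeta_k/(4R)$. One more step thus reveals the parity of $j$. Let $T$ be the total number of steps. By averaging, we can fix the random choices so that the parity is correct for at least two thirds of the indices $j$.

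Consider the inputs $\theta u$ with $\theta\in\left]0,\delta^3\right]$, whose signs do not depend on $\theta$. Take an interval on which all signs seen before step $t$ are constant. On it, the results of step $t$ are at most $p$ continuous rational functions of $\theta$, with numerators and denominators of degree at most $2^t$. Their zeros split the interval into at most $2p2^t+1\leq p2^{t+2}$ intervals or points on which the new signs are constant too. Hence the answer is constant on each of $I\leq p^T2^{T(T+5)/2}$ intervals covering $\left]0,\delta^3\right]$.

On an interval containing $q$ of the points $\theta_j$, at most $(q+1)/2$ answers are correct. Therefore $(2^{k-1}+I)/2\geq(2/3)2^{k-1}$, so $I\geq2^{k-3}$ and $T\log_2p+T(T+5)/2\geq k-3$.
\end{proof}

\begin{remark}
A linear minimization over $\FG$, a matrix product, and a nonsingular linear system of polynomial size \cite{csanky76} each take $\bigO(\ln^2n)$ steps with polynomially many processors. A method that performs a bounded number of these per iteration thus needs $\Omega(\sqrt n/\ln^2n)$ iterations to project exactly, whatever preprocessing of $G$ it uses.
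\end{remark}

There is also a Boolean counterpart. Linear minimization over $\FG$ is in $\mathsf{NC}$, so the next result shows that projection does not reduce to it in $\mathsf{NC}$ unless $\mathsf{P}=\mathsf{NC}$. In contrast with the $\mathsf{P}$-completeness of maximum flow \cite{gss82}, the input contains no numbers.

\begin{theorem}
Given a graph $G$ and an edge $e$, deciding whether $\proj(0,\FG)_e>0$ is $\mathsf{P}$-complete.
\end{theorem}

\begin{proof}
The problem is in $\mathsf{P}$ \cite{vegh16}. We reduce from the monotone circuit value problem \cite{goldschlager77}, representing false by $0$ and true by any positive value. Gates $\delta\gamma$ provide copies. The disjunction of $\gamma$ and $\gamma'$ is $\delta(\gamma+\gamma')$, and their conjunction is $\delta\big(\delta(\gamma+\gamma')-|\delta(\gamma-\gamma')|\big)=2\delta^2\min\{\gamma,\gamma'\}$. Now apply Theorem~\ref{th:sim}. All replacements are local and can be made in logarithmic space.
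\end{proof}

\subsection{The sequential complexity}
\label{sec:seq}

An accurate projection can be slow simply because it is long to write. The two problems below have outputs of $1$ and $\bigO(n)$ bits, so their difficulty is not of this kind.

\begin{theorem}
\label{th:seq}
Assume {\rm(H)} and let $\eta>0$. The following hold even for simple graphs whose paths have at most $14$ edges.
\begin{enumerate}
\item[(i)] No algorithm decides, given $G$ and $e$, whether $\proj(0,\FG)_e>0$ in time $\bigO(n^{2-\eta})$.
\item[(ii)] For $\beta\in\left]0,1\right]$, no algorithm computes $\dist(0,\FG)$ within $2^{-n^\beta}$ in time $\bigO(n^{1+\beta-\eta})$.
\end{enumerate}
\end{theorem}

The proof stores all path counts of a closed-path instance in the digits of one number. Recording the starting vertex in the length of a path is an idea used by Potechin and Shallit \cite{potechin20} for unary automata. Here the damping turns lengths into digit positions.

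\begin{proof}
Take a closed-path instance, and let $\kappa=\tO(1)$ be the least integer with $M2^\ell\delta^\kappa<1/4$. Since out-degrees are at most $2$,
\begin{align}
\delta^\kappa\sum_{i,j}\chi_{ij}<\frac14.\label{total}
\end{align}
We build a damped circuit in three parts.
\begin{itemize}
\item A chain of gates has the values $\delta,\delta^2,\ldots,\delta^{1+\kappa(N-1)}$.
\item Each vertex of $H$ has a gate. The gate of $a_i$ is $\delta$ times the chain gate $\delta^{1+\kappa i}$. The gate of any other vertex is $\delta$ times the sum of the gates of its in-neighbors. Thus $b_j$ gets the value $\sum_i\chi_{ij}\delta^{\ell+2+\kappa i}$.
\item A second chain has positions $0,\ldots,\kappa(N-1)$. Each of its gates is $\delta$ times the sum of the previous one, if any, and, at position $\kappa j$, of the gate of $b_j$.
\end{itemize}
Every gate is used at most twice, no absolute value occurs, and the number of gates is between $M$ and $\tO(M)$. The last gate has the value
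\begin{align}
X=\delta^{\ell+3}\sum_{i,j}\chi_{ij}\,\delta^{\kappa(N-1+i-j)}.\label{X}
\end{align}

(i) Let $\xi_0=X$, let $\zeta_0=\delta$ be a new constant gate, and fold $k=2+8(\ell+2+\kappa(N-2))$ times. Then
\begin{align*}
2^{k-2}\xi_0/\zeta_0=\sum_{i,j}\chi_{ij}\,\delta^{\kappa(1+i-j)}.
\end{align*}
The terms with $i<j$ are integers. Let $\tau$ be the sum of the others. By~\eqref{total}, $0\leq\tau<1/4$, so $\xi_k=\zeta_k(1-4\tau)$ by~\eqref{fold}. If $\sum_i\chi_{ii}>0$, then $\tau\geq\delta^\kappa$. Otherwise $\tau<\delta^\kappa/4$, again by~\eqref{total}.

Append the gate $\delta(\zeta_k-\xi_k)=4\delta\zeta_k\tau$, a chain from $\zeta_k$ to $\delta^{\kappa+1}\zeta_k$, and a gate for their difference. The value $\delta^2\zeta_k(4\tau-\delta^\kappa)$ of this last gate is positive if and only if $\sum_i\chi_{ii}>0$. The circuit has $\tO(M)$ gates and no input gate. By Theorem~\ref{th:sim}, an algorithm as in (i) would solve the closed-path problem in time $\tO(M+M^{2-\eta})$, contradicting Lemma~\ref{lem:closed}.

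(ii) We first recover $X$ from two distances. For the circuit ending at $X$, keep only the variables $v_j$ and the first sum in~\eqref{energy}. This gives $S$ and $c$ with $\mathcal{P}=\varnothing$, $S_{ii}\geq K^4$, $\Delta_i\leq9K^2$, and $|c_i|\leq K^2$, and $S^{-1}c$ is the vector of gate values. Let $o$ be the basis vector of the last gate.

Apply Lemma~\ref{lem:net} with $b=0$ and with $c$ replaced by $c^\pm=c\pm o$, to get graphs $G_\pm$. The stationary points $z^\pm=S^{-1}c^\pm$ are admissible: at an index $i$ maximizing $|z^\pm_i|$, we have $(S_{ii}-\Delta_i)|z_i^\pm|\leq|c_i^\pm|$, so $\|z^\pm\|_\infty\leq1/2$. By Lemma~\ref{lem:net}(ii) and~\eqref{R},
\begin{align*}
\frac6{\dist(0,\mathcal{F}_{G_-})^2}-\frac6{\dist(0,\mathcal{F}_{G_+})^2}
=4\langle c^+,S^{-1}c^+\rangle-4\langle c^-,S^{-1}c^-\rangle
=16\langle o,S^{-1}c\rangle=16X.
\end{align*}
Both graphs have $M\leq n\leq\tO(M)$ edges, and both distances are $\Theta(n^{-1/2})$. An algorithm as in (ii) thus gives $X$ within $\bigO(n^{3/2}2^{-n^\beta})$.

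We may assume that $\eta<\beta$. Split the pairs $(a_i,b_i)$ into $\bigO(M/N')$ groups of at most $N'=\lceil M^{\beta-\eta/2}\rceil$ pairs. For each group, build the circuit with only that group attached to the two chains, the other vertices of $V_0$ having value $0$. Then~\eqref{X} holds with $N$ the size of the group, so $X$ is an integer multiple of $2^{-\tO(N')}$. For large $M$, rounding recovers it exactly. By~\eqref{total}, the sum of $\chi_{ii}$ over the group is one digit of $X/\delta^{\ell+3}$ in base $\delta^{-\kappa}$. The total time is $\tO(M^{1+\beta-\eta}M/N')=\tO(M^{2-\eta/2})$, contradicting Lemma~\ref{lem:closed}.
\end{proof}

\subsection{A matching algorithm}
\label{sec:alg}

We now show that both exponents in Theorem~\ref{th:seq} are attained. The method is a scaling scheme in the tradition of \cite{minoux84,hochbaum90}, arranged so that the cost of an iteration does not grow with the accuracy. It uses two results on networks with $n$ arcs and integer data bounded by a polynomial in $n$. With high probability, an integer minimum-cost circulation can be found in time $n^{1+o(1)}$ \cite{chen22}, and shortest paths with negative lengths but no negative cycle can be found in time $\tO(n)$ \cite{bnw22}.

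Let $h_0=0$ and $h_{i+1}=h_i+1+\lfloor h_i/8\rfloor$. Let $\psi$ be the even convex function with $\psi(0)=0$ and slope $h_i$ on $[h_i,h_{i+1}]$. It has $\bigO(\ln U)$ pieces on $[-U,U]$, and its one-sided derivatives satisfy
\begin{align}
|\psi'_\pm(\tau)-\tau|\leq|\tau|/8+1.\label{psi}
\end{align}
The method is presented in Algorithm~\ref{alg}. In Line~\ref{l:pi}, the residual network has, for each edge $e=(u,v)$, an arc $(u,v)$ of length $g_e+\psi'_+(d_e)$ and, if $x_e+d_e>0$, an arc $(v,u)$ of length $-g_e-\psi'_-(d_e)$. It has no negative cycle because $d$ is optimal. Walks may start anywhere and may be empty.

\begin{algorithm}[h]
\caption{Scaling for the projection onto $\FG$}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Point $y$, power of two $\lambda=n^{\bigO(1)}$ with $\lambda\geq1$ and $\lambda y\in\mathbb{Z}^n$, vertex $x_0$ of $\FG$.
\STATE$x\leftarrow\lambda x_0$, $g\leftarrow x-\lambda y$
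\FOR{$t=0$ \textbf{to} $T-1$}
\STATE$d\leftarrow$ an integer minimizer of $\sum_e(g_ed_e+\psi(d_e))$ over the circulations $d\geq-x$\label{l:d}
\STATE$\pi(v)\leftarrow-(\text{least length of a residual walk ending at }v)$, for all vertices $v$\label{l:pi}
\STATE$(x,g,\lambda)\leftarrow2\,(x+d,\;g+d-D\pi,\;\lambda)$
\ENDFOR
\RETURN$x/\lambda$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:alg}
Let $x^*=\proj(y,\FG)$ and $1\leq B=\bigO(n)$. In time $n^{1+o(1)}B$, one can compute a point of $\FG$ within $2^{-B}$ of $x^*$, and $\dist(y,\FG)$ within $2^{-B}$. In time $n^{2+o(1)}$, one can compute $x^*$ exactly.
\end{theorem}

\begin{proof}
Throughout the algorithm, $x\in\lambda\FG$ and $x-\lambda y-g$ lies in the range of $D$. Define $r_e=g_e$ if $x_e>0$, and $r_e=\min\{g_e,0\}$ otherwise. Then $g-r$ is nonnegative and vanishes on the support of $x$, so Lemma~\ref{lem:kkt} gives
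\begin{align}
x=\proj(\lambda y+r,\lambda\FG).\label{inv}
\end{align}
Let $U=\lceil\max\{4\sqrt n,\|g\|\}\rceil=n^{\bigO(1)}$, with $g$ as initialized. We prove by induction that $\|r\|\leq U$.

Let $d$ be any minimizer in Line~\ref{l:d}, integer or not, and let $r'$ be defined like $r$ from $x+d$ and $g'=g+d-D\pi$. The triangle inequalities for $\pi$ give $g'_e\geq d_e-\psi'_+(d_e)$ for all $e$, and $g'_e\leq d_e-\psi'_-(d_e)$ if $x_e+d_e>0$. By~\eqref{psi}, $\|r'\|\leq\|d\|/8+\sqrt n$. Since~\eqref{inv} also holds for $(x+d,r')$ and projections are nonexpansive, $\|d\|\leq\|r'\|+U$. It follows that
\begin{align}
\|r'\|\leq U/2\quad\text{and}\quad\|d\|\leq3U/2.\label{half}
\end{align}
The bound $\|r\|\leq U$ thus survives the doubling. By~\eqref{inv}, $\|x/\lambda-x^*\|\leq U/\lambda$, so $T=B+\bigO(\ln n)$ iterations suffice.

We now bound the cost of an iteration. By~\eqref{half}, we may add the constraints $|d_e|\leq2U$. Line~\ref{l:d} is then a minimum-cost circulation problem with one arc per edge and per piece of $\psi$, hence $\bigO(n\ln n)$ arcs, and it has an integer minimizer $d$. Comparing with the zero circulation gives $\langle g,d\rangle\leq0$, so
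\begin{align*}
\sum_e(g_e-r_e)d_e\leq\|r\|\|d\|\leq3U^2/2.
\end{align*}
All terms on the left are nonnegative. Therefore $g_e>2U^2$ forces $x_e=d_e=0$, and such edges can be left out of Line~\ref{l:d}. Moreover, $g_e\geq-U$ and $|\psi'_\pm(d_e)|\leq2U$, so every residual arc has length at least $-3U^2$. Hence $0\leq\pi\leq W$, where $W=3mU^2$.

If $g_e>3W$, then $e$ lies on no shortest residual walk, and its next value of $g_e$ is at least $2(g_e-W)>3W$. Such an edge can be discarded for good. If $x_e>4U$, then the constraint $d_e\geq-x_e$ is redundant, and the next value of $x_e$ again exceeds $4U$. Such an entry need not be updated any more. All remaining numbers are $n^{\bigO(1)}$, so an iteration takes time $n^{1+o(1)}$. At the end, $x$ is assembled from the stored vectors $d$, and $\|x/\lambda-y\|$ is evaluated, in time $\tO(nT)$.

Lastly, the restriction of $x^*$ to its support is the orthogonal projection of the restriction of $y$ onto an affine space $\{Ax=a\}$. Here $A$ is totally unimodular with independent rows and $a$ is integer. By the Cauchy-Binet formula, $\det(AA^\top)\leq2^n$, so the entries of $x^*$ have denominators at most $2^nn^{\bigO(1)}$. With $B=\bigO(n)$, each is recovered by continued fractions in time $\tO(n)$ \cite{gathen13}.
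\end{proof}

\subsection{The nuclear norm-ball}
\label{sec:nuc}

Let $\mathcal{N}=\{X\mid\|X\|_{\operatorname{nuc}}\leq1\}$. Consider square matrices $Y$ with $\nu$ nonzero entries of polylogarithmically many digits each, and of order at most $\nu$. The power method solves the linear minimization over $\mathcal{N}$ to any fixed relative error in $\bigO(\ln\nu)$ iterations \cite{kw92}, hence in time $\tO(\nu)$. We show that projection has no such algorithm. Relative errors are essential here, because the hard inputs lie very close to the boundary of $\mathcal{N}$. The proof expands the nuclear norm in traces of powers, as Musco et al.\ \cite{musco18} did to detect triangles.

\begin{theorem}
\label{th:nuc}
Assume {\rm(H)} and let $\eta>0$. No algorithm approximates $\dist(Y,\mathcal{N})$ within any finite factor in time $\bigO(\nu^{2-\eta})$.
\end{theorem}

\begin{proof}
Take a closed-path instance, identify each $b_i$ with $a_i$, and let $E_+$ be the adjacency matrix of the resulting digraph. Then $\tr E_+^\ell=\ell\sum_i\chi_{ii}$. Obtain $E_-$ by negating the entries of the edges leaving $V_0$. The matrices $A_\pm=E_\pm-E_\pm^\top$ are skew-symmetric with spectral norm at most $4$. Let $\tau$ be the largest power of two with $4^{\ell+3}M\ell\tau^2\leq1$, and let $Y_\pm=I+\tau A_\pm$. Then $\nu=\Theta(M)$ and
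\begin{align*}
\|Y_\pm\|_{\operatorname{nuc}}=\tr(I-\tau^2A_\pm^2)^{1/2}=\sum_{j\geq0}\binom{1/2}{j}(-\tau^2)^j\tr A_\pm^{2j}.
\end{align*}
Ignoring orientations, a closed walk of length at most $\ell$ uses the negated edges an odd number of times only if it winds once around the layers. It then has length $\ell$, and its steps are all forward or all backward. Hence $\tr A_+^{2j}=\tr A_-^{2j}$ for $2j<\ell$, and $\tr A_+^\ell-\tr A_-^\ell=4\ell\sum_i\chi_{ii}$.

For $j\geq1$, we have $1/(4j^2)\leq|\binom{1/2}{j}|\leq1$. The terms with $2j>\ell$ thus contribute at most $4M(4\tau)^{\ell+2}\leq\tau^\ell/\ell$ to the difference of the two nuclear norms. In absolute value, this difference is at least $3\tau^\ell/\ell$ if $\sum_i\chi_{ii}>0$, and at most $\tau^\ell/\ell$ otherwise. So $\tO(1)$ digits of each norm decide the instance.

An algorithm as in the statement decides membership in $\mathcal{N}$. After the usual reduction of its error probability, bisection on the multiples of $Y_\pm$ yields these digits with $\tO(1)$ calls. This contradicts Lemma~\ref{lem:closed}.
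\end{proof}

\appendix

\section{The hardness of the closed-path problem}
\label{apx}

We prove Lemma~\ref{lem:closed}. We first build layered digraphs without the degree constraint, with $\ell_0+1$ layers and $M_0$ vertices and edges in total.

\paragraph{From $k$-cycles.} By color-coding \cite[Lem.~2.2]{lincoln18}, it suffices to treat digraphs whose vertices form $k$ classes, with edges going from each class to the next in cyclic order. Splitting each vertex of one class into a start $a_i$ and an end $b_i$ gives an instance with $\ell_0=k$.

\paragraph{From satisfiability.} By the sparsification lemma \cite{ipz01}, it suffices to treat formulas with $v$ variables and $r=\bigO(v)$ clauses. After adding $\bigO(\sqrt v)$ variables, $v=2d^2$. Let $Q=2^d$ and $\mathcal{Q}=\llbracket0,Q-1\rrbracket$, and view an assignment as a pair $(\alpha,\omega)\in\mathcal{Q}^d\times\mathcal{Q}^d$. A path will guess $\omega$ once per clause. The guesses are forced to agree by the convexity argument of Behrend \cite{behrend46}, which serves a similar purpose in \cite{abboud19}.

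The vertices of an inner layer are the triples
\begin{align*}
(p,s,f)\in\llbracket0,(r+1)Q\rrbracket^d\times\llbracket0,rdQ^2\rrbracket\times\{0,1\}.
\end{align*}
The two outer layers consist of the triples $(\alpha,0,0)$ with $\alpha\in\mathcal{Q}^d$, and equal triples are paired. The transitions between layers are indexed by $(j,i)\in\llbracket1,r+1\rrbracket\times\llbracket1,d\rrbracket$ in lexicographic order. In transition $(j,i)$, each $h\in\mathcal{Q}$ gives at most one edge out of $(p,s,f)$, and this edge is omitted if its head is not a vertex.
\begin{itemize}
\item If $j\leq r$, the edge requires $h'=p_i-(j-1)h\in\mathcal{Q}$. It adds $h$ to $p_i$ and $h^2$ to $s$. The new flag is $1$ if the values $(\alpha_i,\omega_i)=(h',h)$ make a literal of clause $j$ true, or if $i>1$ and $f=1$; it is $0$ otherwise. When $i=d$, the edge is kept only if the new flag is $1$.
\item If $j=r+1$, the edge subtracts $rh$ from $p_i$ and $rh^2$ from $s$, and it sets the flag to $0$.
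\end{itemize}
A path from $(\alpha,0,0)$ to its partner selects vectors $\omega^1,\ldots,\omega^r,\omega\in\mathcal{Q}^d$ with $\sum_j\omega^j=r\omega$ and $\sum_j\|\omega^j\|^2=r\|\omega\|^2$. Thus $\sum_j\|\omega^j-\omega\|^2=0$. In each transition $(j,i)$ with $j\leq r$, we then have $(h',h)=(\alpha_i,\omega_i)$, so $(\alpha,\omega)$ satisfies every clause. Conversely, a satisfying assignment defines such a path. Here $\ell_0=\bigO(v^{3/2})$ and $2^{v/2}\leq M_0\leq2^{v/2+\bigO(\sqrt v\ln v)}$.

\paragraph{Reducing the degrees.} Place a new vertex in the middle of every edge. Connect each old vertex to the midpoints of its outgoing edges by a tree in which every node has at most two children and all leaves have depth $\lceil\log_2M_0\rceil$. Do the same, with reversed orientation, for its incoming edges. Path counts are preserved, all degrees are at most $2$, $M_0\leq M\leq\tO(M_0)$, and $\ell=2\lceil\log_2M_0\rceil\ell_0$ is even. For large instances, $4\leq\ell\leq(\log_2M)^3$. An isolated pair can be added to ensure $N\geq2$.

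An algorithm running in time $\bigO(M^{2-\eta})$, with $\eta\in\left]0,1\right[$, would therefore detect $k$-cycles in time $\tO(M_0^{2-\eta})$ for every $k$, and decide the formulas above in time $2^{(1-\eta/2)v+o(v)}$. Both hypotheses would fail.\qed

\end{document}
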